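# Replay of irregular rhythms in a strongly coupled network of spiking neurons with the spike-timing-dependent learning rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Yoshioka's associative memory of Hodgkin-Huxley neurons stores the intervals between spikes or only their order. Evenly spaced patterns cannot distinguish the two. We show that, with the time constants of the original model, global inhibition inverts the exponential tail of the time window. At a specific ratio of inhibition to excitation, and for sufficiently strong coupling and sufficiently many neurons, one cue volley starts an endless replay of an irregular rhythm in real time. The rhythm must have a long period, and its intervals must be at least 20 msec and must not lengthen too abruptly. For the exponential window, the error of every interval is exponentially small in the period. The original double-exponential window adds an error exponentially small in the shortest interval, which must then be large.

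When several irregular rhythms are stored, a window of zero area no longer removes the crosstalk. For the exponential window we determine all distributions of firing times whose crosstalk vanishes. The discrete ones divide the period into arbitrary cycles and put at the center of each cycle a cluster whose size is proportional to the hyperbolic sine of its half-length. In the same regime, one network replays exponentially many such rhythms, as a function of the period, if the cycles last between 27 and 50 msec.

## 1 Introduction

Associative memory was first formulated for static patterns [1] and later extended to patterns of spike times, initially with the help of conduction delays [2]. After the discovery of spike-timing-dependent plasticity [3], Yoshioka [4] showed that delays are unnecessary. His network consists of Hodgkin-Huxley neurons, synapses formed by an antisymmetric time window, and global inhibition. It retrieves periodic spike patterns, and the crosstalk between them vanishes because the window has zero area. The linear stability of retrieval was examined in [5], and related integrate-and-fire networks in [6].

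In these studies the stored firing times are uniformly distributed, either over the period or over equally spaced points. In a large network the order of the spikes then determines their times. A network that knew only the order, and fired at a constant pace, would also achieve perfect retrieval. It is therefore natural to store a *rhythm*, that is, a pattern with unequal intervals, and to ask whether the intervals come back.

Other models learn intervals through supervised training [7], a clock network [8], or a dedicated sequence architecture [9]. The work closest to ours is that of Veliz-Cuba et al. [10]. In their firing-rate model a synaptic weight sets the time that short-term facilitation needs to activate the next population, and the plasticity is tuned to invert this relation. A related rate model is given in [11]. We borrow from [10] the idea of matching plasticity to a time-keeping process. The conversion of an amplitude into a logarithmic spike latency goes back to Hopfield [12], and synchronization by decaying inhibition is also well known [13].

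We show that the model of [4] already contains a matched time-keeping process. In a hyperpolarized neuron of that model, the ratio of the inhibitory to the excitatory postsynaptic potential is exactly exponential, with the decay time of the window. From this we prove that the strongly coupled network replays a wide class of rhythms for all time. In contrast to [10], the result concerns individual Hodgkin-Huxley spikes and many patterns stored in the same neurons, and it needs no additional slow variable. In contrast to [5], we do not assume that timing errors are uncorrelated with the other stored patterns. For the exponential window we also classify the patterns that produce no crosstalk. The continuous and discrete types of [4] turn out to be two members of a much larger family.

Section 2 defines the network and the rhythms. Section 3 explains the mechanism and proves the replay theorem. Section 4 treats the exponential window and section 5 the window of [4]. Section 6 discusses the limits of the results.

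## 2 Model of the network and the stored rhythms

We measure time in units of 10 msec. The network of [4] then reads

$$\dot V_i=-3V_i+F_i+AI_i(t),\qquad i=1,\dots,N, \tag{1}$$

$$I_i(t)=\frac1N\sum_{j}\sum_k\big[w_{ij}S_{pyr}(t-t_j(k))-S_{int}(t-t_j(k))\big]. \tag{2}$$

The coefficient 3 is the leak conductance, and $F_i$ collects the remaining terms of the standard Hodgkin-Huxley equations (appendix A). The synaptic currents vanish for $t<0$, and for $t\ge0$ they are

$$S_{pyr}(t)=2(e^{-t}-e^{-2t}),\qquad S_{int}(t)=e^{-2t}-e^{-4t}. \tag{3}$$

The firing times $t_j(k)$ are the times at which $V_j=0$ and $\dot V_j\ge0$.

In pattern $\mu$, neuron $i$ fires at the times $s_i^\mu+kT$. The learning rule is

$$w_{ij}=\frac1a\sum_{\mu=1}^P\tilde W(s_i^\mu-s_j^\mu),\qquad \tilde W(s)=\sum_{k\in\mathbb Z}W(s+kT), \tag{4}$$

$$W(s)=\operatorname{sgn}(s)\big(e^{-|s|}-e^{-\nu|s|}\big),\qquad W(0)=0,\qquad 2\le\nu\le\infty. \tag{5}$$

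The window of [4] has $\nu=2$. For $\nu=\infty$ the second exponential is absent, and we obtain the familiar exponential window [14] with equal lobes.

In the notation of [4], with $\tau_{W,1}=10$ msec, we have $\nu=\tau_{W,1}/\tau_{W,2}$, $A=4A_{int}$ and $a=4(\tau_{W,1}-\tau_{W,2})A_{int}/A_{pyr}$. Thus $A$ is the overall strength of the coupling and $a$ is the ratio of inhibition to excitation.

For $0<s<T$,

$$\tilde W(s)=\frac{\sinh(T/2-s)}{\sinh(T/2)}-\frac{\sinh\nu(T/2-s)}{\sinh(\nu T/2)}.$$

This function lies between $0$ and $e^{-s}$ on $(0,T/2]$ and is odd about $T/2$. Hence $|\tilde W|\le1$, and for $T\ge2$

$$\tilde W(s)\le e^{-s}\quad(0<s\le T),\qquad |\tilde W(s)-W(s)|\le3\min(1,e^{s-T})\quad(s>0). \tag{6}$$

### 2.1 Patterns with unequal intervals

The times $s_i^\mu$ are drawn independently from distributions $\rho^\mu$ on the circle $\mathbb R/T\mathbb Z$. We call a distribution with finite support a *rhythm*. It has beats $b_n$ with probabilities $\pi_n>0$. We number the beats in increasing order, with $b_{n+Q}=b_n+T$ and $\pi_{n+Q}=\pi_n$, and write

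$$\Delta_n=b_n-b_{n-1},\qquad d=\min\Delta_n,\qquad D=\max\Delta_n,\qquad B=e^{2D}\frac{\max\pi_n}{\min\pi_n}.$$

A rhythm is *admissible* if

$$d\ge2\qquad\text{and}\qquad \pi_{n-1}e^{-2\Delta_n}<\tfrac14\,\pi_ne^{-\Delta_{n+1}}\quad\text{for all }n. \tag{7}$$

For equal probabilities the second condition is $\Delta_{n+1}<2\Delta_n-\ln4$. It prevents a neuron from firing twice on the same excitation.

A distribution $\rho$ is *balanced* if its crosstalk

$$Z(s)=\int\tilde W(s-s')\,\rho(ds') \tag{8}$$

vanishes for $\rho$-almost every $s$. The distributions in [4] are balanced because $\tilde W$ is odd.

Let pattern 1 be the target, and let $G_n$ be the cluster of neurons with $s_i^1\equiv b_n$ modulo $T$. All neurons start at rest. As the cue, we insert in the sum (2) one spike at $t=0$ for each neuron of $G_0$. No further input is given.

## 3 Analysis of the replay in the case of strong coupling

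### 3.1 Global inhibition converts a synaptic efficacy into a latency

Define the linear response $u_i$ by $\dot u_i+3u_i=I_i$ and $u_i(0)=0$. Then

$$u_i(t)=\frac1N\sum_{j,k}\big[w_{ij}K(t-t_j(k))-L(t-t_j(k))\big], \tag{9}$$

where $K$ and $L$ vanish for $t<0$, and for $t\ge0$

$$K(t)=e^{-t}(1-e^{-t})^2,\qquad L(t)=e^{-t}K(t). \tag{10}$$

The second identity holds because the excitatory potential has the decay rates $1,2,3$ and the inhibitory one has the rates $2,3,4$.

A spike through a synapse with $0<w<1$ therefore hyperpolarizes its target until the time $\ln(1/w)$ and depolarizes it afterwards. If $w=e^{-s}$, this latency is the stored lag $s$. For an idealized neuron this observation gives a complete answer with general kernels.

**Proposition 1.** *Let $K,L$ be continuous, zero for $t\le0$ and positive for $t>0$, with $R=L/K$ strictly decreasing. Store one nonperiodic pattern $s_i\ge0$ by $w_{ij}=W(s_i-s_j)/a$, where $W$ is an arbitrary window. Let the neurons with $s_i=0$ form a nonempty cue, and let every other neuron fire once, at the first positive zero of (9). For a given $\kappa>0$, every pattern is replayed as $t_i=\kappa s_i$ if and only if $W(s)=aR(\kappa s)$ for all $s>0$.*

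*Proof.* Assume the identity, and assume that all earlier spikes were on time. The contribution of each of them to $u_i(t)$ is a positive multiple of $R(\kappa s_i-t_j)-R(t-t_j)$. This is negative for $t<\kappa s_i$ and zero at $t=\kappa s_i$, so induction gives the replay. A pattern of two neurons gives the converse. ∎

Hodgkin-Huxley neurons fire repeatedly and are not linear. We control them with the following estimates, proved in appendix A.

**Lemma 1.** *There is a constant $C_*$, depending only on the neuron model, with these properties.*

1. *A firing at time $t$ requires $I_i(t)\ge-C_*/A$. On an interval where $I_i>C_*/A$, the potential $V_i$ has at most one zero.*
2. *If the firings of neuron $i$ before $t$ are at least 1 apart, then $V_i(t)\le Au_i(t)+C_*$.*
3. *If $V_i\le0$ on $[t',t]$, then $Y=V_i-Au_i$ satisfies $|Y(t)-e^{-3(t-t')}Y(t')|\le C_*$.*
4. *If $V_i\ge0$ on $[t',t]$, then $V_i(t)\ge\int_{t'}^te^{-C_*(t-\tau)}\{AI_i(\tau)-C_*\}\,d\tau$.*

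### 3.2 The stored intervals are reproduced for all time

In the rest of this section, $b_n,\Delta_n,d,D,B,Q$ refer to $\rho^1$. We measure the other patterns by

$$\Lambda=\max_{\mu\ge2}\ \max_{s\in\operatorname{supp}\rho^\mu}\int|\tilde W(s-s')|\,\rho^\mu(ds'),$$

with $\Lambda=0$ if $P=1$.

**Theorem 1.** *There are absolute constants $\epsilon_0,C_1>0$ with the following property. Let $\rho^1$ be an admissible rhythm and let $\rho^2,\dots,\rho^P$ be balanced rhythms. Suppose that*

$$\epsilon:=|a-1|+e^{-(\nu-1)d}+PBe^{-T/2}\le\epsilon_0,\qquad \Lambda e^D\le\epsilon_0. \tag{11}$$

*Then there is an $A_0$ such that, with probability tending to one as $N\to\infty$, the following holds for all $A\ge A_0$. The spikes after the cue form volleys $n=1,2,\dots$. In volley $n$ each neuron of $G_n$ fires exactly once, within $e^{-3T/2}$ of a time $t_n$. There are no other spikes, and with $t_0=0$,*

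$$|t_n-t_{n-1}-\Delta_n|\le C_1\epsilon\qquad\text{for every }n\ge1. \tag{12}$$

The proof occupies the next three subsections. We put

$$\eta=C_1\epsilon,\qquad\sigma=e^{-2T},\qquad\xi=e^{-3T/2}.$$

The symbols $C$ and $O(\cdot)$ involve absolute constants independent of $C_1$. The positive constants $C_*,c_*$ may depend on the neuron model, the rhythms, $a$ and $\nu$, but not on $N$, $A$, $i$ or $n$.

We choose $C_1$ large, then $\epsilon_0$ small, and finally $A_0$ large. Thus $\eta$ is as small as we wish and $T$ is as large as we wish. Conditions (7) and (11) also give $D\le T/4$, $4\le Q\le T/2$ and $\xi\le\eta/4$.

### 3.3 Estimates of the crosstalk

Let $m_n=|G_n|/N$, $\bar m=\max m_n$ and $h_0=e^{-2D}\min m_n$. Let $z_{ij}$ be the part of $w_{ij}$ that comes from $\mu\ge2$. We write $\langle\cdot\rangle_k$ for the mean over $j\in G_k$ and $\|\cdot\|_k$ for the root mean square over $G_k$.

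**Lemma 2.** *With probability tending to one, (7) holds with $m_n$ in place of $\pi_n$, and for all $i,k,l$ and all functions $f$ on $G_k$,*

$$P\bar m\le2\epsilon e^{T/2}h_0,\qquad|\langle z_{ij}\rangle_k|\le\epsilon\sigma h_0,\qquad\big\|\langle z_{ij}f_j\rangle_k\big\|_l\le2\epsilon_0e^{-D}\|f\|_k. \tag{13}$$

*Proof.* The fractions $m_n$ tend to $\pi_n$, which gives (7) and the first inequality. The number $z_{ij}$ depends only on the types $(s^2,\dots,s^P)$ of the two neurons. There are finitely many types, and their frequencies in each cluster tend to $\rho^2\otimes\dots\otimes\rho^P$. Balance then gives the second inequality.

The norm of the operator in the third inequality is continuous in these frequencies. In the limit, its $\mu$th term depends only on the conditional mean of $f$ given $s^\mu$. By balance and oddness, this term annihilates constants and produces a function of $s^\mu$ with mean zero. Mean-zero functions of different coordinates are orthogonal, so the norm of the sum is the largest norm of a term. By the Schur test this is at most $\Lambda/a<2\epsilon_0e^{-D}$. ∎

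From now on we assume this event, and the argument is deterministic.

### 3.4 Response to synchronous volleys

Suppose that $t_0=0,t_1,\dots,t_n$ satisfy (12). Synchronous volleys at these times, without crosstalk, produce in $G_l$ the response

$$U_l(t)=\sum_{k=0}^nm_k\big[a^{-1}\tilde W(b_l-b_k)K(t-t_k)-L(t-t_k)\big].$$

Let $t^\circ=t_n+\Delta_{n+1}$ be the correct time of the next volley, and put $h=m_ne^{-2\Delta_{n+1}}\ge h_0$. We call $t$ *early* if $n\ge1$ and $t_n\le t\le t_n+\ln2$. We call it *late* if $t_n+\ln2\le t\le t^\circ+\eta$.

**Lemma 3.**

*(a) At early or late times $t\le t^\circ-\eta/2$ we have $U_{n+1}\le-\eta h_0/30$, whereas $U_{n+1}(t^\circ+\eta/2)\ge\eta h_0/30$. For $|t-t^\circ|\le\eta$, both $\dot U_{n+1}$ and $\dot U_{n+1}+3U_{n+1}$ are at least $0.7h$.*

*(b) We have $U_l\le-h_0/50$ at late times if $n+2\le l\le n+Q$, and at early times if $n+2\le l\le n+Q-1$.*

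*(c) At $t=t_n+\ln2$ we have $\dot U_n+3U_n\le-m_n/10$.*

*Proof.* Write

$$p_k=e^{-(t-t_k)},\qquad M_k=m_ke^{-\Delta_{k+1}}p_k,\qquad H=\sum_{k=0}^nm_kp_k^2(1-p_k)^2,$$

with $M_k=0$ for $k<0$. Here $H$ is the total inhibition. By (7) and (12), for $1\le k\le n$,

$$M_{k-1}\le0.26M_k,\qquad m_{k-1}p_{k-1}^2\le0.035\,m_kp_k^2. \tag{14}$$

At early times $\frac12e^{-\Delta_n-\eta}\le p_{n-1}\le e^{-2+\eta}$. At late times $e^{-\Delta_{n+1}-\eta}\le p_n\le\frac12$, and the concave function $p(1-p)^2$ is at least $0.74e^{-\Delta_{n+1}}$ at both ends of this range. Keeping one term of $H$, we obtain

$$H\ge0.37M_{n-1}\ \ \text{(early)},\qquad H\ge0.74M_n\ \ \text{(late)}. \tag{15}$$

In both cases $H\ge h_0/6$.

The weights $\lambda_k=m_kL(t-t_k)/H$ sum to one. By (14), they are at most $4(0.035)^{n-k}$ at late times and at most $C(0.035)^{n-k}$ at early times. Moreover,

$$e^{-(b_{n+1}-b_k)}=p_ke^{t-t^\circ+\theta_k},\qquad|\theta_k|\le(n-k)\eta. \tag{16}$$

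Hence $\Theta=\sum_k\lambda_ke^{\theta_k}$ satisfies $|\Theta-1|\le0.2\eta$ at late times and $\Theta=1+O(\eta)$ at early times.

(a) By (6) and (11),

$$a^{-1}\tilde W(b_{n+1}-b_k)=\{1+O(\epsilon)\}e^{-(b_{n+1}-b_k)}+\omega_k,\qquad|\omega_k|\le Ce^{\frac34(b_{n+1}-b_k-T)}.$$

Since $p_k\le e^{-0.9(b_n-b_k)}$ and $D\le T/4$, the first inequality of (13) gives

$$\sum_km_k|\omega_k|p_k\le C\bar me^{\frac34(D-T)}=O(\epsilon)h_0.$$

Using (16), we arrive at

$$U_{n+1}/H=e^{t-t^\circ}\Theta-1+O(\epsilon). \tag{17}$$

At early times $e^{t-t^\circ}\le2e^{-2}$, so (17) is below $-1/2$. For large $C_1$, it is at most $-\eta/5$ at late times $t\le t^\circ-\eta/2$, and at least $\eta/5$ at $t^\circ+\eta/2$.

Now let $|t-t^\circ|\le\eta$. From $L'=e^{-t}K'-L$ we get

$$\dot U_{n+1}=H+\sum_km_k\{a^{-1}\tilde W(b_{n+1}-b_k)-p_k\}K'(t-t_k).$$

Because $|K'(t-t_k)|\le p_k$, the sum is $O(\eta)H$ by (14), (16) and the bound on $\omega_k$. Also $U_{n+1}=O(\eta)H$ by (17), and $H\ge0.74e^{-\eta}h$ by (15). This proves (a).

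(b) For each $k\le n$, let $l'$ be the least index above $k$ that is congruent to $l$ modulo $Q$. By (6), $\tilde W(b_l-b_k)\le e^{-(b_{l'}-b_k)}$.

Since $b_l-b_{n+1}\ge2$, the terms with $l'=l$ give an excitation of at most $a^{-1}e^{-2+\eta}\Theta H\le0.14H$.

For a fixed $l'\le l-Q$, the terms $m_ke^{-(b_{l'}-b_k)}p_k$ begin with $M_{l'-1}$. Each decrease of $k$ multiplies them by at most $0.035$. Summing over $l'=l-Q,l-2Q,\dots$ with (14) and $Q\ge4$, and dividing by $a$, we get at most $1.05M_{l-Q-1}$. Therefore

$$U_l\le-0.86H+1.05M_{l-Q-1}.$$

In the cases stated, (14) and (15) bound the last term by $1.05\cdot0.26H/0.37<0.74H$. So $U_l\le-0.12H\le-h_0/50$.

(c) Take $l=n+Q$ in the preceding argument. The only term with $l'=l$ has $k=n$, and there $\tilde W=0$. We have $S_{pyr}(t)\le2e^{-t}$, $S_{int}\ge0$ and $S_{int}(\ln2)=3/16$. Hence the current is at most $2.1M_{n-1}-3m_n/16$. Finally, $M_{n-1}\le0.13e^{-2}m_n$. ∎

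### 3.5 Induction over the volleys

Let $t_{k,j}$ be the firing time of neuron $j$ in volley $k$, and let $t_k=\langle t_{k,j}\rangle_k$. We assume that the spikes up to time $t_n+\xi$ are exactly the volleys $0,\dots,n$. We also assume that, for $1\le k\le n$, Eq. (12) holds and

$$\|t_{k,j}-t_k\|_k\le\sigma,\qquad|t_{k,j}-t_k|\le\xi,\qquad I_j\ge h_0/2\ \text{ on }[t_k-\xi,t_k+\xi]\quad(j\in G_k). \tag{18}$$

For $n=0$ we start at time $0$ with the cue alone.

**Comparison with synchronous volleys.** Let $\tilde u_i$ and $\tilde I_i$ be the response and the current generated by these volleys. They equal $u_i$ and $I_i$ until the next spike. For $i\in G_l$, split $\tilde u_i=\hat u_l+\zeta_i$, where

$$\zeta_i(t)=\sum_{k=0}^nm_k\langle z_{ij}K(t-t_{k,j})\rangle_k$$

and $\hat u_l$ is common to the cluster. For $t\ge t_n$, each function $f\in\{K,L,K',L'\}$ satisfies

$$|f(t-t_{k,j})-f(t-t_k)|\le Cp_k|t_{k,j}-t_k|. \tag{19}$$

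Using $|z_{ij}|\le2P$, (13) and (18), we find

$$|\hat u_l-U_l|+|\zeta_i|\le CP\bar m\sigma+C\epsilon\sigma h_0=O(\epsilon)\xi h_0. \tag{20}$$

The same bound holds for the derivatives. Lemma 3 therefore applies to $\hat u_l$ and $\tilde u_i$, with $0.6h$ in place of $0.7h$ and the other margins halved.

In particular, $\hat u_{n+1}$ has a zero $t^*$ with $|t^*-t^\circ|\le\eta/2$. For $i\in G_{n+1}$, the slope bound and (20) give

$$\tilde u_i\le-\xi h/4\ \text{ on }[t^\circ-\eta,\,t^*-\xi/2],\qquad\tilde u_i(t^*+\xi/2)\ge\xi h/4. \tag{21}$$

**No neuron fires too soon.** Suppose that the next spike is fired by neuron $i$ at a time $t\le t^*-\xi/2$. By Lemma 1, both $I_i(t)$ and $u_i(t)$ are at least $-C_*/A$. For large $A$, Lemma 3 and (21) leave two cases.

In the first case $n=0$ and $t\le\ln2$. With $p=e^{-t}$ and $\bar w_i=\langle w_{ij}\rangle_0$, the current is

$$I_i(t)=m_0p(1-p)\{2\bar w_i-p(1+p)\}. \tag{22}$$

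By (6) and (13), $\bar w_i\le0.14$. Hence $I_i(t)\le-c_*t$, which forces $t\le C_*/A$. Up to this time $|AI_i|\le C_*$, so $V_i$ is still within $C_*/A$ of its negative resting value and cannot fire.

In the second case $n\ge1$, $i\in G_n$ and $t\le t_n+\ln2$. For $\tau\ge t_n+\xi$, put $y=e^{-(\tau-t_n)}$. By (3),

$$\tilde I_i(\tau)=y\,\phi(y),\qquad\phi(y)=c_0+c_1y+c_3y^3,\qquad c_3>0.$$

The function $\phi$ is convex for $y>0$. Lemma 3(c) gives $\phi(1/2)\le-c_*$, whereas $\phi\ge-C_*/A$ at the supposed firing. Thus $\phi$ increases for all larger $y$, and $I_i\ge-C_*/A$ on $[t_n+\xi,t]$. By (18), this bound holds on all of $[t_{n,i},t]$.

The current has Lipschitz constant at most $C_*$. It therefore exceeds $h_0/4$ for a time $c_*$ after $t_{n,i}$, and $V_i$ is positive during that time. Let $t''\le t$ be the first zero of $V_i$ after $t_{n,i}$. Since $t''-t_{n,i}\le1$, Lemma 1(4) gives $V_i(t'')\ge c_*A-C_*>0$, a contradiction.

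Hence there is no new spike up to $t^*-\xi/2$. For later use we record a consequence of Lemmas 1(2) and 3(b):

$$V_i(t_n+\ln2)<0\qquad(i\in G_n). \tag{23}$$

**The next cluster fires.** Consider the interval $\mathcal I=[t^*-2\xi,t^*+2\xi]$. As long as only neurons of $G_{n+1}$ have fired in $\mathcal I$, each at most once, the new spikes change $u_i$ and $I_i$ by at most

$$CP\bar m\xi^2=O(\epsilon)\sigma h_0\qquad\text{and}\qquad CP\bar m\xi=O(\epsilon)h_0,$$

respectively. Then $u_i\le-c_*$ outside $G_{n+1}$, and $I_i\ge h/2$ inside it. By Lemma 1, no other neuron can fire in $\mathcal I$ and no neuron can fire twice. So these bounds hold throughout $\mathcal I$.

We claim that, for $t\in\mathcal I$ and until neuron $i\in G_{n+1}$ fires,

$$V_i(t)/A=\tilde u_i(t)+O(\epsilon)\sigma h_0. \tag{24}$$

If $V_i$ has never reached zero, this follows from Lemma 1(3) with $t'=0$. Otherwise let $t'$ be its last zero. By (23), applied at volley $n+1-Q$, we have $t-t'\ge T-Q\eta-\ln2\ge0.9T$. Also $|Y(t')|=A|u_i(t')|\le CAP\bar m$. Lemma 1(3) and (13) now give (24) for large $A$.

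By (21) and (24), every neuron of $G_{n+1}$ fires within $\xi/2$ of $t^*$. More precisely,

$$0.6h\,|t_{n+1,i}-t^*|\le|\zeta_i(t^*)|+O(\epsilon)\sigma h_0. \tag{25}$$

**The volley remains sharp.** In $\zeta_i(t^*)$, write $K(t^*-t_{k,j})$ as $K(t^*-t_k)$ plus a remainder. By (18) and (19), the remainder has root mean square at most $Cp_k\sigma$. Apply the second inequality of (13) to the constant and the third to the remainder. This yields

$$\|\zeta_i(t^*)\|_{n+1}\le C\epsilon\sigma h_0+C\epsilon_0\sigma\sum_ke^{-D}m_kp_k.$$

By (14), the last sum is at most $\sum_kM_k\le2h$. Hence (25) gives $\|t_{n+1,i}-t^*\|_{n+1}\le C\epsilon_0\sigma\le\sigma$. The deviation about the mean $t_{n+1}$ is no larger.

Since $|t_{n+1}-t^*|\le\xi/2$, we have $|t_{n+1}-t^\circ|\le\eta$ and $[t_{n+1}-\xi,t_{n+1}+\xi]\subset\mathcal I$. Thus (12) and (18) hold for volley $n+1$, and Theorem 1 is proved. ∎

### 3.6 Detuned inhibition and unbalanced patterns change the intervals

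**Proposition 2.** *Let $a>0$ and let $\rho^1,\dots,\rho^P$ be any rhythms, where $\rho^1$ has $d\ge2$ and $\Delta_1<T/2$. Let first $A\to\infty$ and then $N\to\infty$. The time of the first spike after the cue tends in probability to*

$$\max\Big\{0,\ \ln a-\ln\Big[\tilde W(\Delta_1)+\sum_{\mu\ge2}\max_{\operatorname{supp}\rho^\mu}Z^\mu\Big]\Big\}, \tag{26}$$

*where $Z^\mu$ is the crosstalk (8) of $\rho^\mu$.*

*Proof.* Until the first spike, $u_i=m_0K(t)(\bar w_i-e^{-t})$ and $|V_i-Au_i|\le C_*$. Put $\bar w=\max_i\bar w_i$. For large $A$, a spike occurs before any fixed $t>0$ with $e^{-t}<\bar w$.

If $\bar w<1$, the argument following (22) excludes a spike in a short initial interval. After that interval, every $u_i$ is negative until $e^{-t}=\bar w$. The first spike time thus tends to $\max(0,-\ln\bar w)$ whenever $\bar w>0$.

Since $W'(s)<0$ for $|s|\ge2$, the function $\tilde W$ decreases on $[2,T-2]$. The law of large numbers then shows that $a\bar w$ tends to the bracket in (26). This bracket is positive, because $\tilde W(\Delta_1)>0$ and, by oddness, $\int Z^\mu d\rho^\mu=0$. ∎

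The last identity also shows that every unbalanced rhythm has $\max Z^\mu>0$. It therefore shortens a positive first interval, however large the network is. Equation (26) further shows that neither $|a-1|$ nor $e^{-(\nu-1)d}$ can be omitted from the error in Theorem 1.

## 4 The case of the exponential time window ($\nu=\infty$)

### 4.1 Balanced patterns correspond to divisions of the period into cycles

**Theorem 2.** *Let $\nu=\infty$. A probability distribution $\rho$ on the circle is balanced if and only if*

$$\rho(ds)\ \propto\ \Big\{1_E(s)+\sum_n2\sinh(r_n)\,\delta(s-b_n)\Big\}\,ds \tag{27}$$

*for some nonempty closed set $E$, where the intervals $(b_n-r_n,b_n+r_n)$ are the components of the complement of $E$.*

*Proof.* Let $g$ be the periodic function equal to $\cosh(T/2-s)/\sinh(T/2)$ on $[0,T]$. It satisfies $g''=g-2\delta$, and the mean of its one-sided derivatives is $-\tilde W$ everywhere. Thus $\psi=g*\rho$ is positive, its derivative has bounded variation, and

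$$\psi-\psi''=2\rho,\qquad\psi'_++\psi'_-=-2Z.$$

The product rule for functions of bounded variation gives $d(\psi'^2)=(\psi'_++\psi'_-)\,d\psi'$. Therefore, as measures,

$$d(\psi^2-\psi'^2)=-4Z\rho. \tag{28}$$

So $\rho$ is balanced exactly when $\psi^2-\psi'^2$ is constant.

Suppose that it is constant. The derivative $\psi'$ can jump only downward, so both one-sided derivatives vanish at every local minimum of $\psi$. The constant is therefore $c^2$ with $c=\min\psi$, and every local minimum lies in $E=\{\psi=c\}$.

Write $\psi=c\cosh\varphi$ with $\varphi\ge0$. On each component of the complement of $E$, the function $\varphi$ has one-sided slopes $\pm1$, has no local minimum, and vanishes at both ends. Hence $\varphi=\operatorname{dist}(\cdot,E)$.

For any nonempty closed $E$, consider $\psi_E=\cosh\operatorname{dist}(\cdot,E)$. It is the uniformly convergent sum $1+\sum_n\psi_n$, where $\psi_n=\cosh(r_n-|s-b_n|)-1$ on the $n$th component and $\psi_n=0$ elsewhere. We have

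$$\psi_n-\psi_n''=-1_{(b_n-r_n,\,b_n+r_n)}+2\sinh(r_n)\,\delta(s-b_n).$$

Thus $\psi_E-\psi_E''$ is the right side of (27), which proves necessity.

Conversely, let $\rho$ have the form (27). The operator $1-d^2/ds^2$ is injective on the circle, so $g*\rho$ is a multiple of $\psi_E$. Since $\psi_E^2-\psi_E'^2=1$ almost everywhere, (28) shows that $\rho$ is balanced. ∎

The continuous patterns of [4] arise when $E$ is the whole circle, and the discrete ones when $E$ consists of equally spaced points. A general rhythm is balanced precisely when there are $Q$-periodic numbers $r_n>0$ with

$$\Delta_n=r_{n-1}+r_n,\qquad\pi_n\propto\sinh r_n. \tag{29}$$

In particular, equal clusters are balanced only on equally spaced beats.

The parity of $Q$ also matters. For odd $Q$, the first equation of (29) has the unique solution

$$2r_n=\Delta_{n+1}-\Delta_{n+2}+\dots+\Delta_{n+Q}.$$

The intervals can thus be balanced exactly when all these sums are positive, which is an open condition. For even $Q$, they can be balanced only if their alternating sum is zero.

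### 4.2 Irregular gamma cycles are replayed in real time

**Corollary 1.** *Let $\nu=\infty$ and $a=1$. There are absolute constants $T_0,C$ such that the following holds for $T\ge T_0$ and $P\le e^{T/4}$. For each pattern, divide the period arbitrarily into cycles of lengths $2r_n\in[2.7,5]$, that is, 27 to 50 msec, and use the rhythm (29). For sufficiently large $A$, and with probability tending to one as $N\to\infty$, each pattern is replayed forever when any one of its clusters is cued. Every interval has an error of at most $Ce^{-T/4}$.*

*Proof.* The rhythms are balanced by Theorem 2. They are admissible because $d\ge2.7$ and

$$\frac{\pi_{n-1}e^{-2\Delta_n}}{\pi_ne^{-\Delta_{n+1}}}\le\frac{e^{r_{n+1}-r_{n-1}-2r_n}}{1-e^{-2r_n}}\le\frac{e^{-1.55}}{1-e^{-2.7}}<\frac14.$$

The quantities $B$ and $D$ are bounded by absolute constants. Every $\pi_n$ is at most $C/T$, and $|W(s)|\le e^{-|s|}$, so $\Lambda\le C/T$. Theorem 1 therefore applies with $\epsilon\le Ce^{-T/4}$. ∎

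## 5 The case of the double-exponential time window ($\nu=2$)

For the window of [4] we have no classification like Theorem 2. However, an odd number of long cycles can always be balanced.

**Proposition 3.** *Let $\nu=2$, fix an odd $Q\ge3$, and let $\Delta_n=r_{n-1}+r_n$ with all $r_n\ge r$. If $r$ is sufficiently large, exactly one choice of probabilities is balanced. It satisfies $\pi_n\propto e^{r_n}\{1+o(1)\}$, uniformly as $r\to\infty$.*

*Proof.* Consider the $Q\times Q$ matrix $X_{kl}=e^{r_k}\tilde W(b_k-b_l)e^{r_l}$. Balance means that $Xv=0$ for $v_l=e^{-r_l}\pi_l$. For distinct integers $k,l$ we have

$$|b_k-b_l|\ge r_k+r_l+2r(|k-l|-1),$$

with equality for neighbors. Hence $X$ tends uniformly to the matrix of the map $v\mapsto(v_{k-1}-v_{k+1})_k$. For odd $Q$, the kernel of this map consists of the constant vectors.

The matrix $X$ is singular, since it is antisymmetric and of odd order. For large $r$ its kernel is therefore a line, and this line tends to the line of constant vectors. ∎

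This gives a result for the model of [4] with none of its time constants changed.

**Corollary 2.** *Let $\nu=2$ and $A_{int}=A_{pyr}/20$. Fix $R>0$, an odd $Q\ge Q_0(R)$ and any $P$, and let $r\ge r_0(R,Q,P)$. Store $P$ rhythms of a common period, each with $Q$ arbitrary half-lengths $r_n\in[r,r+R]$ and with the probabilities of Proposition 3. For sufficiently large $A$, and with probability tending to one as $N\to\infty$, each pattern is replayed forever when any one of its clusters is cued. Every interval has an error of at most $2C_1e^{-2r}$.*

*Proof.* Here $a=1$, $d\ge2r$, $D\le2r+2R$ and $T\ge2Qr$. For large $r$ we have $\max\pi_n/\min\pi_n\le2e^R$, so (7) holds. Summing $|W(s)|\le e^{-|s|}$ over the beats gives $\Lambda\le3e^{-2r}\cdot2e^R/Q$. Consequently,

$$\Lambda e^D\le6e^{3R}/Q,\qquad PBe^{-T/2}\le2Pe^{5R+(4-Q)r}.$$

Take $Q_0=\max(7,6e^{3R}/\epsilon_0)$. For large $r$, condition (11) then holds with $\epsilon\le2e^{-2r}$. ∎

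## 6 Discussion

Under the conditions of Theorem 1, the network stores intervals as well as order. The time window writes a lag into a synapse as an exponential, and the competition between excitation and inhibition reads it out as a logarithm. In the ideal case all preceding spikes indicate the same firing time, so the result does not depend on the sizes of the clusters. These sizes are then free to cancel the crosstalk, and Theorem 2 says exactly how to choose them for the exponential window.

According to (29), a longer cycle must carry a larger volley. A correlation between the amplitude and the duration of individual gamma cycles has been observed in the hippocampus [15], although we claim no more than a qualitative resemblance.

The replay theorem has several limits. Large $A$ drives the membrane potential far outside its physiological range. We have not computed $\epsilon_0$ or $A_0$, and the 10 msec intervals simulated in [4] are not covered. The bound (12) concerns each interval, so errors of absolute time may accumulate. Condition (7) is only sufficient, and the number of patterns is held fixed as $N\to\infty$.

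The exactly exponential ratio (10) depends on the time constants of [4]. For other synapses with a decreasing ratio $L/K$, Proposition 1 identifies the window that must take the place of the exponential. Extending Theorem 1 to those synapses, to moderate coupling, and to the partly continuous patterns in (27) remains open.

## Appendix

## A The Hodgkin-Huxley equations under strong synaptic currents

We prove Lemma 1 and omit the index $i$. The intrinsic term in (1) is

$$F=3V_L+\gamma_{Na}(V_{Na}-V)+\gamma_K(V_K-V).$$

Each conductance satisfies $0\le\gamma\le C_*x$, where $x\in[0,1]$ is its activation variable and

$$\dot x=\alpha(V)(1-x)-\beta(V)x.$$

The opening rates $\alpha$ are bounded for $V\le0$. The closing rates $\beta$ are positive multiples of $e^{-V/18}$ and $e^{-V/80}$, so $|V|\le C_*\beta(V)$ for $V\le0$. We use no other property of the channels.

Clearly $|F|\le C_*(1+|V|)$. At a zero of $V$ we thus have $|\dot V-AI|\le C_*$, which proves statement 1. For $V\ge0$ we have $\dot V\ge-C_*V-C_*+AI$, which proves statement 4.

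For $V\le0$,

$$x|V|\le C_*\beta x\le C_*(\alpha-\dot x).$$

Hence $\int|F|\,dt\le C_*$ over any interval of length at most one on which $V\le0$, however negative $V$ may be. Since $Y=V-Au$ obeys $\dot Y=-3Y+F$, statement 3 follows.

Finally, any two downward zeros of $V$ have a firing between them. If the firings are at least 1 apart, a unit interval therefore splits into a bounded number of pieces on which $V$ has constant sign. Where $V\ge0$ we have $F\le C_*$, and where $V\le0$ the preceding integral bound applies. So the integral of $\max(F,0)$ over each unit interval is at most $C_*$. Integrating the equation for $Y$ proves statement 2. ∎
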